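# Entropy decay for the transient limit of the Random Walk Metropolis algorithm: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Random Walk Metropolis algorithm is started out of equilibrium for a product target, each component converges in high dimension to a diffusion which is nonlinear in the sense of McKean. Jourdain, Lelièvre and Miasojedow (*Bernoulli* **20** (2014) 1930–1978) showed that the relative entropy of this diffusion decreases, and does so exponentially fast under a logarithmic Sobolev inequality. We give a simpler proof under the same assumptions. It needs no transport inequality, no moment bound uniform in time and no estimate of Mills' ratio. It also gives an explicit rate, whose order for large initial entropy is optimal.

## 1. Introduction

The Random Walk Metropolis (RWM) algorithm [3, 9] samples a density $p$ on $\mathbb R^n$ as follows. From the current point $x$, it draws a Gaussian candidate $y$ with mean $x$ and covariance $\sigma_n^2\mathrm{Id}$, and moves there with probability $1\wedge(p(y)/p(x))$. Consider the case
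$$p(x)=\prod_{i=1}^n e^{-V(x_i)},\qquad \sigma_n^2=\frac{\ell^2}{n}.$$
For a chain started at equilibrium and accelerated by a factor $n$, Roberts, Gelman and Gilks [11] showed that each component converges to a Langevin diffusion.

The transient phase was studied in [2] for Gaussian targets and in [7] for perturbations of Gaussian measures. In both cases a scalar differential equation describes the departure from stationarity. For a general $V$, Jourdain, Lelièvre and Miasojedow [5] obtained a limiting diffusion whose coefficients depend on
$$a_t=\mathbb E[V'(X_t)^2],\qquad b_t=\mathbb E[V''(X_t)].$$

The main theorem of their second paper [4, Theorem 2] concerns the longtime behavior of this limit. The relative entropy $H$ and the Fisher information $I$ satisfy $H'\le-\frac12F(a_t,b_t,\ell)I$ for an explicit function $F$, and a logarithmic Sobolev inequality implies exponential decay of $H$.

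The difficulty is that $F$ tends to $0$ as $a\to\infty$. The proof in [4], which is the only one we know of, handles this in two stages. First, $F$ is bounded below on bounded sets, using two-sided bounds on Mills' ratio, a compactness argument in two variables and an estimate from [5]. Second, $a_t$ is bounded uniformly in time, using the Otto–Villani theorem [10] and a coupling argument.

In this note both stages are replaced.

- A reflection $w\mapsto-w$ expresses $F$ as the expectation of a nonnegative function of one Gaussian variable. A lower bound of order $1/(1+\sqrt a)$ can be read from this expression.
- No uniform bound on $a_t$ is then needed. Indeed $a_t\le I+2\|V''\|_\infty$, so the dissipation is at least a constant times $I/\sqrt{1+I}$. This is increasing in $I$, and the logarithmic Sobolev inequality applies directly.

We keep from [4] the function $F$, the differentiation of the entropy and the Cauchy–Schwarz step (9), but we invoke none of its results. The Gaussian expectations (2) go back to [11, Proposition 2.4]. For $a=b$, the reflection is the familiar symmetry of the logarithm of the Metropolis–Hastings ratio; see for instance [12, Section 3].

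Section 2 introduces the dynamics, and Section 3 states and proves the theorem. The bounds on $F$ are proved in Appendix A. Appendix B only justifies differentiating the entropy and integrating by parts, two operations which are carried out formally in [4] and which either proof requires.

## 2. The limiting dynamics for the RWM algorithm

Throughout, $\ell>0$ is fixed and
$$V\in C^3(\mathbb R),\qquad V''\text{ and }V'''\text{ are bounded},\qquad \int_{\mathbb R}e^{-V}=1. \tag{1}$$
We write $\psi_\infty=e^{-V}$ and $K=\|V''\|_\infty$.

Let $Z$ be a standard normal variable, with distribution function $\Phi$. For $a\ge0$ and $b\in\mathbb R$, set $W=\ell\sqrt a\,Z-\ell^2b/2$ and
$$\Gamma(a,b,\ell)=\ell^2\,\mathbb E[1\wedge e^W],\qquad \mathcal G(a,b,\ell)=\ell^2\,\mathbb E[e^W1_{\{W<0\}}]. \tag{2}$$
These are the coefficients of [4, 5]. This is immediate for $a=0$. For $a>0$, completing the square gives the expressions used there:
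$$\mathcal G=\ell^2e^{\ell^2(a-b)/2}\,\Phi\Big(\frac{\ell b}{2\sqrt a}-\ell\sqrt a\Big),\qquad \Gamma=\mathcal G+\ell^2\,\Phi\Big(-\frac{\ell b}{2\sqrt a}\Big).$$

The limit found in [5] is the equation
$$dX_t=\Gamma_t^{1/2}\,dB_t-\mathcal G_tV'(X_t)\,dt,\qquad \Gamma_t=\Gamma(a_t,b_t,\ell),\quad \mathcal G_t=\mathcal G(a_t,b_t,\ell), \tag{3}$$
where $B$ is a Brownian motion independent of $X_0$. In what follows, $X$ is any solution of (3) and $\psi_t$ is the density of $X_t$.

Finally, define
$$F(a,b,\ell)=\frac{2a\mathcal G-b\Gamma}{a-b}=\Gamma-a\,\frac{\Gamma-2\mathcal G}{a-b}\qquad(b\ne a), \tag{4}$$
and extend it to $b=a$ by continuity in $b$. By l'Hôpital's rule, this gives the value prescribed in [4]:
$$F(a,a,\ell)=2\ell^2\big((1+y^2)\Phi(-y)-y\Phi'(y)\big),\qquad y=\ell\sqrt a/2.$$

## 3. Longtime convergence of the limiting dynamics

### 3.1. The convergence result

For a probability density $\psi$, the relative entropy and the Fisher information are
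$$H(\psi|\psi_\infty)=\int\psi\ln\frac{\psi}{\psi_\infty},\qquad I(\psi|\psi_\infty)=\int\Big(\partial_x\ln\frac{\psi}{\psi_\infty}\Big)^2\psi .$$
As usual, $I=+\infty$ if $\psi$ is not locally absolutely continuous. We abbreviate $H(t)=H(\psi_t|\psi_\infty)$ and $I(t)=I(\psi_t|\psi_\infty)$. Since $I(0)$ may be infinite, $H'(0)$ denotes the upper right derivative.

**Definition 1.** For $\rho>0$, we say that $\psi_\infty$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(\rho)$ if $2\rho H(\psi|\psi_\infty)\le I(\psi|\psi_\infty)$ for every probability density $\psi$.

The following is [4, Theorem 2], with the addition of formula (7).

**Theorem 1.** *Assume (1), and let $X_0$ have a density $\psi_0$ with $\mathbb E[V'(X_0)^2]<\infty$ and $H(0)<\infty$. Then, for all $t\ge0$,*
$$H'(t)\le-\frac{F(a_t,b_t,\ell)}2\,I(t). \tag{5}$$
*The function $H$ decreases, strictly so as long as $\psi_t\neq\psi_\infty$.*

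*If in addition $\psi_\infty$ satisfies $\mathrm{LSI}(\rho)$, then, for all $t\ge0$,*
$$H(t)\le e^{-t\lambda(H(0))}H(0), \tag{6}$$
*where $\lambda$ is the positive nonincreasing function*
$$\lambda(h)=\frac{c\rho}{5+\ell\sqrt{2\rho h+2K}},\qquad c=\frac{\ell^2e^{-\ell^2K/2}}{44}. \tag{7}$$

**Remark 1.** The order $h^{-1/2}$ in (7) cannot be improved. Let $\psi_\infty$ be the standard normal density and let $X_0\sim\mathcal N(m,1)$, with $h=H(0)=m^2/2>0$. Then $X_t$ is Gaussian. Its mean $m_t$ and variance $s_t$ satisfy $m_t'=-\mathcal G_tm_t$ and $2H(t)=m_t^2+s_t-1-\ln s_t$. Hence $H'(0)=-2h\,\mathcal G(1+2h,1,\ell)$. Bounding the density of $W$ by its maximum in (2) gives $\mathcal G\le\ell/\sqrt{2\pi a}$. Any function $\lambda$ for which (6) holds therefore satisfies $\lambda(h)\le2\ell/\sqrt{2\pi(1+2h)}$.

### 3.2. Proof of the convergence result

We use two lemmas. The first is proved in Appendix A.

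**Lemma 1.** *For $a>0$ and $b\in\mathbb R$, with $b^+=\max(b,0)$,*
$$\frac{\ell^2e^{-\ell^2b^+/2}}{44\,(5+\ell\sqrt a)}\le F(a,b,\ell)\le\Gamma(a,b,\ell).$$

The second is the usual entropy computation. Set $u_t=\partial_x\ln(\psi_t/\psi_\infty)$. Whenever $a_t$ and $I(t)$ are finite, $V'\psi_t$ and its derivative are integrable, so that
$$\int V'u_t\,\psi_t=\int (V')^2\psi_t+\int V'\,\partial_x\psi_t=a_t-b_t. \tag{8}$$
By the Cauchy–Schwarz inequality,
$$(a_t-b_t)^2\le a_t\,I(t). \tag{9}$$
The Fokker–Planck equation for (3) can be written as
$$\partial_t\psi_t=\partial_x(v_t\psi_t),\qquad v_t=\tfrac12\Gamma_t\,u_t-\tfrac12(\Gamma_t-2\mathcal G_t)V'. \tag{10}$$
Multiplying by $\ln(\psi_t/\psi_\infty)$ and integrating by parts gives $H'(t)=-\int u_tv_t\psi_t$. Together with (8), this is identity (11) below. The computation is justified in Appendix B.

**Lemma 2.** *Under the assumptions of the first part of Theorem 1, $H$ is continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. For $t>0$, one has $0<a_t<\infty$, $I(t)<\infty$ and*
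$$2H'(t)=-\Gamma_t\,I(t)+(\Gamma_t-2\mathcal G_t)(a_t-b_t). \tag{11}$$
*At $t=0$, (11) holds with $\le$ in place of $=$, and $a_0=0$ implies $b_0=0$.*

**Proof of Theorem 1.** Write $F_t=F(a_t,b_t,\ell)$, and let $t>0$. We use (11) and (4), and then (9) together with $F_t\le\Gamma_t$:
$$2H'(t)=-\Gamma_tI(t)+(\Gamma_t-F_t)\frac{(a_t-b_t)^2}{a_t}\le-F_t\,I(t).$$
This is (5). Since $F_t>0$, the monotonicity of $H$ follows.

The same argument gives (5) at $t=0$, unless $I(0)=\infty$ or $a_0=b_0=0$. In these two cases (5) is contained in Lemma 2, because $F(0,0,\ell)=\Gamma(0,0,\ell)$.

Now assume $\mathrm{LSI}(\rho)$, and let $t>0$. Expanding the square in (9) gives $a_t\le I(t)+2b_t\le I(t)+2K$. By (5) and Lemma 1,
$$H'(t)\le-\frac c2\,\frac{I(t)}{5+\ell\sqrt{I(t)+2K}}.$$
The function $x\mapsto x/(5+\ell\sqrt{x+2K})$ is increasing on $[0,\infty)$, and $I(t)\ge2\rho H(t)$. Therefore
$$H'(t)\le-\lambda(H(t))\,H(t)\le-\lambda(H(0))\,H(t),$$
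where the last step uses $H(t)\le H(0)$. Integrating gives (6). $\square$

## Appendix A: Proof of Lemma 1

By (2) and (4), $F(a,b,\ell)=\ell^2F(\ell^2a,\ell^2b,1)$, and likewise for $\Gamma$. We may thus take $\ell=1$, so that $W=\sqrt a\,Z-b/2$. By continuity, we may also assume $b\ne a$.

Let $\alpha(w)=1\wedge e^w$, and let $q$ be the product of $\alpha$ and the density of $W$. Changing $w$ into $-w$ multiplies the first factor by $e^{-w}$ and the second by $e^{bw/a}$. Hence
$$q(-w)=e^{-\theta w}q(w),\qquad \theta=\frac{a-b}{a}.$$
It follows that $\Gamma-2\mathcal G=\int_0^\infty(q(w)-q(-w))\,dw$ has the sign of $a-b$. By (4), $F\le\Gamma$.

Gaussian integration by parts gives $\mathbb E[(W+b/2)\alpha(W)]=a\,\mathbb E[\alpha'(W)]=a\mathcal G$. Thus
$$2a\mathcal G-b\Gamma=2\int_{\mathbb R}w\,q(w)\,dw=\int_{\mathbb R}w\,\big(q(w)-q(-w)\big)\,dw .$$
We divide by $a-b=a\theta$ and use $(1-e^{-x})/x\ge1/(1+|x|)$, which follows from $e^{|x|}\ge1+|x|$:
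$$F=\mathbb E\Big[\alpha(W)\,\frac{W^2}{a}\,\frac{1-e^{-\theta W}}{\theta W}\Big]\ge\mathbb E\Big[\alpha(W)\,\frac{W^2}{a+|a-b|\,|W|}\Big]. \tag{12}$$

Set $r=\max(\sqrt a,|b|)$. Let $A=\{0\le Z\le\frac14\}$ if $b\ge\sqrt a$, and $A=\{Z\ge1\}$ otherwise. In both cases $\mathbb P(A)\ge1/11$, and on $A$ we have $\alpha(W)\ge e^{-b^+/2}$ and $|W|\ge r/4$. Moreover $a\le r^2$ and $|a-b|\le r(1+\sqrt a)$. The last fraction in (12) increases with $|W|$, so
$$F\ge\frac{e^{-b^+/2}}{11}\cdot\frac{r^2/16}{r^2+r^2(1+\sqrt a)/4}=\frac{e^{-b^+/2}}{44\,(5+\sqrt a)}.\qquad\square$$

## Appendix B: Proof of Lemma 2

Here (3) is treated as an ordinary stochastic differential equation with given coefficients $\Gamma_t$ and $\mathcal G_t$. We rely on two textbook facts.

- Girsanov's theorem applies to drifts of linear growth [6, Corollary 3.5.16]. We use it conditionally on the initial position.
- Suppose a weakly continuous family of probability measures solves $\partial_t\mu=\gamma(t)\partial_x^2\mu+\partial_x(\beta\mu)$ in the sense of distributions on $(0,\infty)\times\mathbb R$. If $\gamma>0$ and $\gamma,\beta,\partial_x\beta$ are locally Hölder continuous, then it has a positive density of class $C^{1,2}$ there. See [1, Chapters 6 and 8] and [8, Chapter III, §12].

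*Regularity.* By (2), $0\le\mathcal G\le\Gamma\le\ell^2$, the function $\Gamma$ is continuous and positive, and $\Gamma,\mathcal G$ are smooth for $a>0$. Since $V'$ is Lipschitz and $V'(X_0)\in L^2$, Gronwall's lemma gives $\mathbb E|X_t-X_s|^2\le C|t-s|$ on bounded time intervals. By (1), $a_t$ and $b_t$ are then finite and locally Hölder continuous.

For $t>0$, Girsanov's theorem shows that the law of $X_t$ is equivalent to Lebesgue measure. Hence $a_t>0$, and $\psi$ is a positive classical solution of (10) on $(0,\infty)\times\mathbb R$. If $a_0=0$, then $b_0=0$, because $V''=0$ almost everywhere on $\{V'=0\}$.

*The entropy is finite.* The solution of $dY_t=\Gamma_t^{1/2}dB_t-\frac12\Gamma_tV'(Y_t)\,dt$ started from $\psi_\infty$ has density $\psi_\infty$ at all times. Thus $H(t)$ is at most the relative entropy of the path laws of $X$ and $Y$ on $[0,t]$. By Girsanov's theorem,
$$H(t)\le H(0)+\int_0^t\frac{(\Gamma_s-2\mathcal G_s)^2}{8\Gamma_s}\,a_s\,ds .$$
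So $H$ is locally bounded. By lower semicontinuity of relative entropy, it is also continuous at $0$.

*The Fisher information is finite and continuous for $t>0$.* From now on, constants $C$ are uniform for $t$ in a compact subset of $(0,\infty)$. We use the shift coupling of Wang [13]. For $|\varepsilon|\le1$, the process $(X_s+\varepsilon s/t)_{s\le t}$ solves the same equation as $X$, with $dB_s$ replaced by $dB_s+\eta_s\,ds$, where
$$\eta_s=\Gamma_s^{-1/2}\Big(\frac\varepsilon t+\mathcal G_s\big(V'(X_s+\varepsilon s/t)-V'(X_s)\big)\Big),\qquad|\eta_s|\le C|\varepsilon| .$$
Let $M=\exp(-\int_0^t\eta_s\,dB_s-\frac12\int_0^t\eta_s^2\,ds)$. The bound on $\eta$ gives $\mathbb E|M-1|^4\le C\varepsilon^4$. Under $M\,d\mathbb P$, the variable $X_t+\varepsilon$ has density $\psi_t$, which means that
$$\mathbb E[M\mid X_t]=\frac{\psi_t(X_t+\varepsilon)}{\psi_t(X_t)}.$$
By Jensen's inequality, and Fatou's lemma as $\varepsilon\to0$,
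$$\int|\partial_x\ln\psi_t|^4\,\psi_t\le C. \tag{13}$$
In particular, $\int(u_t^2+v_t^2)\psi_t\le C$ and $\sup\psi_t\le\int|\partial_x\psi_t|\le C$.

By (8), $I(t)=\int(\partial_x\ln\psi_t)^2\psi_t+a_t-2b_t$. The part of this integral over $|x|\le R$ is continuous in $t$. By (13), the remaining part is at most $C\,\mathbb P(|X_t|>R)^{1/2}$, which tends to $0$ locally uniformly in $t$ as $R\to\infty$. Hence $I$ is continuous on $(0,\infty)$.

*Integration by parts.* Let $f_t=\psi_t/\psi_\infty$. For $R\ge1$, choose a smooth function $\chi_R$ with $1_{[-R,R]}\le\chi_R\le1_{[-2R,2R]}$ and $|\chi_R'|\le2/R$. For $0<t_1<t_2$, equation (10) gives
$$\Big[\int\chi_R\,(f_t\ln f_t-f_t+1)\,\psi_\infty\Big]_{t_1}^{t_2}=-\int_{t_1}^{t_2}\!\!\int(\chi_Ru_t+\chi_R'\ln f_t)\,v_t\psi_t\,dx\,dt. \tag{14}$$
On $[-2R,2R]$ we have $\ln f_t=\ln\psi_t+V\le CR^2$. Also, $f(\ln f)^2\le1$ for $0<f\le1$, and $\int(\ln f_t)^+\psi_t\le H(t)+1$. Therefore
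$$\int(\chi_R'\ln f_t)^2\psi_t\le\frac4{R^2}\big(1+CR^2(H(t)+1)\big)\le C.$$
By the Cauchy–Schwarz inequality, the term of (14) containing $\chi_R'$ is at most $C\big(\int_{t_1}^{t_2}\int_{|x|\ge R}v_t^2\psi_t\big)^{1/2}$ in absolute value, and this tends to $0$ as $R\to\infty$. Dominated convergence in the other terms yields
$$H(t_2)-H(t_1)=-\int_{t_1}^{t_2}\!\!\int u_tv_t\psi_t\,dx\,dt .$$
By (8), $-2\int u_tv_t\psi_t$ equals the right-hand side of (11), which is continuous for $t>0$. Hence $H$ is $C^1$ on $(0,\infty)$ and (11) holds there.

*The initial time.* The Fisher information is weakly lower semicontinuous, being the supremum over $\varphi\in C_c^\infty(\mathbb R)$ of $\int(2V'\varphi-2\varphi'-\varphi^2)\psi$. The product $(\Gamma_t-2\mathcal G_t)(a_t-b_t)$ is continuous at $t=0$: either $a_0>0$, or $a_0=b_0=0$ and the first factor is bounded. The right-hand side of (11) is thus upper semicontinuous at $0$. Averaging (11) over $(0,t)$ and letting $t\downarrow0$ gives the inequality at $t=0$. $\square$
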